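\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\phi}{\varphi}
\newcommand{\LKX}{\mathcal L_{\mathsf{KX}}}
\newcommand{\LKXC}{\mathcal L^{C}_{\mathsf{KX}}}
\newcommand{\BDT}{\mathsf{BDT}}
\newcommand{\Ch}{\mathbf{Choice}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\act}{\mathrm{act}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title{Completeness and Complexity of Epistemic Xstit Logic over Branching Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness and Complexity of Epistemic Xstit Logic}
\institute{}
\maketitle

\begin{abstract}
We axiomatize the epistemic Xstit logic of Ram\'irez Abarca and Broersen over branching discrete-time models with uniformity of historical possibility, and we determine its complexity. Their completeness theorem concerns Kripke models with at most $n$ joint choices per moment, and the passage to branching time was left as a conjecture. We prove the conjecture. For two or more agents, we show that their axioms without the bound are strongly complete for the branching-time models with arbitrarily many choices. For each finite $n\geq2$, their bounded system turns out to be incomplete when joint choices are intersections of individual choices, and we supply finitely many axioms that make it strongly complete. With or without a fixed bound, satisfiability is \textsc{2ExpTime}-complete for any fixed number of agents greater than one, and \textsc{NExpTime}-complete for one agent. Weak completeness and the complexity bounds extend to common knowledge.
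\end{abstract}

\section{Introduction}

Whether an agent is to blame for an outcome depends on what it knew before, during and after its choice. Building on Broersen's Xstit logic \cite{broersen}, Ram\'irez Abarca and Broersen \cite{source} expressed these stages of knowledge, as well as know-how, in a language with operators for agency, knowledge, historical necessity, and the next and last moments. The wider theory of responsibility is developed in \cite{thesis}. The main theorem of \cite{source}, Proposition~2 there, states that a system $\Lambda_n$ is sound and complete for Kripke models with at most $n$ joint choices per moment. The intended models, however, are trees in which every maximal chain is a history. The authors conjecture that their Kripke models can be turned into such trees, and they do not address decidability.

More is known for neighboring languages. Atemporal multi-agent stit logic is axiomatized in \cite{belnap}, with and without a bound on individual choices, and the unbounded version is \textsc{NExpTime}-complete \cite{balbiani}. Payette \cite{payette} proved completeness and decidability for a non-temporal fragment of Xstit. The grand coalition was treated by Schwarzentruber \cite{schwarzentruber} and Lorini \cite{lorini}, and Ciuni \& Lorini \cite{ciuni} related Kripke models of temporal stit to trees with a designated bundle of histories. With `until' in the language, Boudou \& Lorini \cite{boudou} proved \textsc{2ExpTime}-completeness for individual agency over discrete trees, and Rong \& Ding \cite{rong} recently obtained completeness and decidability over interpreted systems, with the grand coalition and deontic operators. None of these results covers the combination found in \cite{source}, where knowledge obeys a no-forgetting condition and commutes with historical necessity. We know of no earlier decision procedure for it.

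We have two aims: (1) to axiomatize the logic over its intended models, and (2) to find the cost of reasoning in it. \textbf{Completeness.} We prove strong completeness over branching discrete time, without a bound on choices and for every finite bound. The models satisfy uniformity of historical possibility, as the axioms of \cite{source} require. The bounded case needs a correction: for $n\geq2$, Proposition~2 of \cite{source} is false as stated, although it holds for the larger class of super-additive models. \textbf{Complexity.} Satisfiability is \textsc{2ExpTime}-complete from two agents onward and \textsc{NExpTime}-complete for one. The \textsc{2ExpTime} lower bound needs no fixed-point operator and only two consecutive instants. We also treat common knowledge, which \cite{source} uses for collective \emph{ex ante} knowledge but does not axiomatize.

Section~\ref{sec:example} gives an example together with the syntax and semantics. Sections~\ref{sec:ax} and~\ref{sec:cx} state the results and outline the arguments. Full proofs are in Appendices~\ref{app:complete} and~\ref{app:complexity}.

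\section{An Example Involving a Bound on Joint Choices}\label{sec:example}

The number of outcomes that a group can enforce may be smaller than the number of joint choices it needs in order to enforce them.

\begin{example}\label{ex:vault}
Two guards, $ana$ and $bo$, each set a switch to `up' or `down'. A vault opens in the next moment, written $o$, exactly if the switches agree. If both guards choose `up', then
\[
[Ags]Xo\wedge\neg[ana]Xo\wedge\neg[bo]Xo
\]
holds: together they see to it that the vault opens, but neither does so alone. There are two outcomes and four joint choices.
\end{example}

To see what this means for the bounded logic, we recall the definitions of \cite{source}. Throughout, $Ags$ is a fixed finite non-empty set of agents and $n\in\{1,2,\dots\}\cup\{\infty\}$. The phrase `at most $\infty$' imposes no restriction.

\begin{definition}[Syntax]
With $p$ ranging over a countably infinite set of variables and $\alpha$ over $Ags$, the language $\LKX$ is given by
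\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid X\phi\mid Y\phi\mid[\alpha]\phi\mid[Ags]\phi\mid K_\alpha\phi .
\]
The language $\LKXC$ also has the common knowledge operator $C$. The duals of $\Box$, $[\alpha]$, $K_\alpha$ are $\Diamond$, $\langle\alpha\rangle$, $\hat K_\alpha$. For $t\in\ZZ$, $X^t$ is a string of $t$ operators $X$ if $t\geq0$, and of $-t$ operators $Y$ otherwise.
\end{definition}

\begin{definition}[Branching discrete-time (BDT) models]
An epistemic BDT model consists of the following.
\begin{itemize}
\item A non-empty strict partial order $(T,\sqsubset)$ of moments, in which the predecessors of any moment form a chain. The histories are all the maximal chains. The set of histories through $m$ is $H_m$, and a situation is a pair $\langle m,h\rangle$ with $h\in H_m$. On each $h\in H_m$, the moment $m$ has an immediate successor $m^{+h}$ and an immediate predecessor $m^{-h}$.
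\item Partitions $\Ch^m_\alpha$ of $H_m$, with coarsest common refinement $\Ch^m_{Ags}$, subject to two conditions. $(\mathtt{NC})$ Histories that share a moment later than $m$ lie in the same block of $\Ch^m_\alpha$. $(\mathtt{IA})$ Any selection of one block for each agent has non-empty intersection.
\item Equivalence relations $\sim_\alpha$ on situations, subject to $(\mathtt{NoF})$: if $\langle m^{+h},h\rangle\sim_\alpha\langle m'^{+h'},h'\rangle$, then $\langle m,h\rangle\sim_\alpha\langle m',h'\rangle$.
\item A valuation, assigning a set of situations to each variable.
\end{itemize}
The model is \emph{uniform} if it satisfies $(\mathtt{Unif\mbox{-}H})$: whenever $\langle m,h\rangle\sim_\alpha\langle m',h'\rangle$ and $g\in H_m$, there is $g'\in H_{m'}$ with $\langle m,g\rangle\sim_\alpha\langle m',g'\rangle$. We write $\BDT_n$ for the class of uniform models in which each $\Ch^m_{Ags}$ has at most $n$ blocks.
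\end{definition}

At $\langle m,h\rangle$, the operators $X$ and $Y$ move to $\langle m^{+h},h\rangle$ and $\langle m^{-h},h\rangle$. The operators $\Box$, $[\alpha]$ and $[Ags]$ quantify universally over the situations $\langle m,h'\rangle$ with $h'$ in $H_m$, in the block of $h$ in $\Ch^m_\alpha$, and in the block of $h$ in $\Ch^m_{Ags}$, respectively. The operator $K_\alpha$ is the box of $\sim_\alpha$, and $C$ is the box of the transitive closure of $\bigcup_\alpha{\sim_\alpha}$.

The Kripke models of \cite{source} can be presented as follows.

\begin{definition}[Kripke-exstit models]
A \emph{super-additive model} is a non-empty set $W$ with a valuation, a bijection $x$ of $W$ (interpreting $X$, while $x^{-1}$ interprets $Y$), and equivalence relations $R_\Box$, $R_\alpha$, $R_{Ags}$, $\approx_\alpha$ such that:
\begin{description}
\item[(K1)] $R_{Ags}\subseteq R_\alpha\subseteq R_\Box$, and within an $R_\Box$-class any selection of one $R_\alpha$-class for each $\alpha$ has non-empty intersection;
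\item[(K2)] $xw\,R_\Box\,xv$ implies $w\,R_{Ags}\,v$, and $xw\approx_\alpha xv$ implies $w\approx_\alpha v$;
\item[(K3)] $R_\Box\circ{\approx_\alpha}={\approx_\alpha}\circ R_\Box$.
\end{description}
It is a \emph{Kripke-exstit model} if $R_{Ags}=\bigcap_\alpha R_\alpha$. It is an \emph{$n$-model} if each $R_\Box$-class includes at most $n$ classes of $R_{Ags}$.
\end{definition}

The situations of a model in $\BDT_n$ form a Kripke-exstit $n$-model. Here (K2) comes from $(\mathtt{NC})$ and $(\mathtt{NoF})$, and (K3) comes from uniformity.

In a Kripke-exstit model, the number of joint choices is the product of the numbers of individual choices. If the two guards of Example~\ref{ex:vault} have at most two joint choices, one of them has a single choice. The other then has all the power of the pair, so the displayed formula is false. A super-additive model, on the other hand, can give each guard one choice and the pair two. The formula therefore separates the two kinds of $2$-model.

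\section{Axiomatization}\label{sec:ax}

\begin{definition}[The systems of \cite{source}]
$\Lambda$ is the normal modal logic with the $\mathbf{S5}$ axioms for $\Box$, $[\alpha]$, $[Ags]$, $K_\alpha$, and the schemata
\[
\begin{array}{l@{\qquad}l}
YX\phi\leftrightarrow\phi,\quad XY\phi\leftrightarrow\phi, & X\phi\leftrightarrow\neg X\neg\phi,\quad Y\phi\leftrightarrow\neg Y\neg\phi,\\[2pt]
\Box\phi\to[\alpha]\phi,\quad[\alpha]\phi\to[Ags]\phi, & \bigwedge_\alpha\Diamond[\alpha]\phi_\alpha\to\Diamond\bigwedge_\alpha[\alpha]\phi_\alpha,\\[2pt]
{[\alpha]}X\phi\to[\alpha]X\Box\phi, & [Ags]X\phi\to[Ags]X\Box\phi,\\[2pt]
K_\alpha X\phi\to XK_\alpha\phi, & \Diamond K_\alpha\phi\to K_\alpha\Diamond\phi .
\end{array}
\]
For finite $n$, $\Lambda_n$ is $\Lambda$ together with
\[
\bigwedge_{1\leq k\leq n}\Diamond\Big(\bigwedge_{1\leq i<k}\neg\phi_i\wedge[Ags]\phi_k\Big)\to\bigvee_{1\leq k\leq n}\phi_k .\tag{$AgsPC_n$}
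\]
\end{definition}

The missing axioms say that the agents' powers can be implemented with at most $n$ action profiles.

\begin{definition}[Game forms and patterns]
Let $D$ be a set partitioned into \emph{cells}. A \emph{game form} on $D$ consists of non-empty sets $A_\alpha$ and a surjection $g$ from the set $\prod_\alpha A_\alpha$ of \emph{profiles} onto the set of cells. Its \emph{size} is the number of profiles. Its \emph{$\alpha$-slices} are the sets $\bigcup\{g(\vec a):a_\alpha=a\}$, for $a\in A_\alpha$.

A \emph{pattern} $\Pi$ of order $k\geq1$ assigns to each agent a partition $\Pi_\alpha$ of $\{1,\dots,k\}$. The block of $i$ is written $\Pi_\alpha(i)$. The pattern is \emph{$n$-realizable} if some game form of size at most $n$ on $\{1,\dots,k\}$, with singleton cells, has exactly the blocks of $\Pi_\alpha$ as its $\alpha$-slices, for every $\alpha$.
\end{definition}

We describe a pattern by a formula in the style of Jankov and Fine (see \cite{blackburn}), with $i,j$ ranging over $\{1,\dots,k\}$:
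\begin{align*}
\delta_\Pi:={}&\Box\bigvee_ip_i\;\wedge\;\bigwedge_i\Diamond p_i\;\wedge\;\bigwedge_i\Box\Big(p_i\to[Ags]p_i\wedge\bigwedge_{j\neq i}\neg p_j\Big)\\
&\wedge\;\bigwedge_{i,\alpha}\Box\Big(p_i\to\Big([\alpha]\bigvee_{j\in\Pi_\alpha(i)}p_j\Big)\wedge\bigwedge_{j\in\Pi_\alpha(i)}\langle\alpha\rangle p_j\Big).
\end{align*}

\begin{definition}[Proof systems]
If $|Ags|\geq2$, then $\Sigma_\infty$ is $\Lambda$. If $Ags=\{\alpha\}$, it is $\Lambda$ with $[Ags]\phi\to[\alpha]\phi$. For finite $n$, $\Sigma_n$ is $\Lambda_n$ with all instances of
\[
\neg\delta_\Pi,\quad\text{for $\Pi$ of order at most $n$ and not $n$-realizable.}\tag{$Real_n$}
\]
The system $\Sigma^C_n$ has the schemata and rules of $\Sigma_n$ over $\LKXC$, and the usual principles for common knowledge \cite{fagin}: the axiom $C\phi\to\phi\wedge\bigwedge_\alpha K_\alpha C\phi$, and the rule that infers $\chi\to C\phi$ from $\chi\to\phi\wedge\bigwedge_\alpha K_\alpha\chi$.
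\end{definition}

The list $(Real_n)$ is finite and computable from $n$. It is empty for $n=1$, and otherwise it cannot be omitted.

\begin{proposition}\label{prop:incomplete}
For $2\leq n<\infty$, some formula is valid in all Kripke-exstit $n$-models, hence in $\BDT_n$, but is not a theorem of $\Lambda_n$.
\end{proposition}

The gap in \cite{source} is in the last step of the proof. That step obtains $R_{Ags}=\bigcap_\alpha R_\alpha$ by making copies of the individual choices, and copying does not preserve the bound. Completeness of $\Lambda_n$ for super-additive $n$-models is unaffected.

\begin{theorem}\label{thm:complete}
Let $1\leq n\leq\infty$.
\begin{enumerate}
\item[(a)] $\Sigma_n$ is sound and strongly complete for $\BDT_n$, and also for Kripke-exstit $n$-models. That is, a set of $\LKX$-formulas is satisfiable in either class iff it is $\Sigma_n$-consistent.
\item[(b)] $\Sigma^C_n$ is sound and weakly complete for the same classes. A consistent formula of length $\ell$ is satisfied in a model in $\BDT_n$ that consists of a single tree with at most $2^{2^{O(\ell)}}$ histories.
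\end{enumerate}
\end{theorem}

Applying (a) to the set of formulas true at a world gives the truth-preserving transfer conjectured in \cite[Section~4]{source}.

\begin{corollary}
For each world of a Kripke-exstit $n$-model, some situation of a model in $\BDT_n$ satisfies exactly the same $\LKX$-formulas.
\end{corollary}

The proof of Theorem~\ref{thm:complete} has three steps. First, we equip each moment of the canonical model with a game form. Second, we unravel the result into trees. Unraveling creates new maximal chains, and compactness assigns a maximal consistent set to each of them. Third, for part (b), we take a finite quotient before unraveling. The details are in Appendix~\ref{app:complete}.

\section{Complexity}\label{sec:cx}

\begin{theorem}\label{thm:complexity}
Fix $Ags$ and $1\leq n\leq\infty$. For both $\LKX$ and $\LKXC$, satisfiability in $\BDT_n$ is
\begin{enumerate}
\item[(a)] \textsc{2ExpTime}-complete if $|Ags|\geq2$;
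\item[(b)] \textsc{NExpTime}-complete if $|Ags|=1$.
\end{enumerate}
The lower bound in (a) holds for formulas of modal depth six whose only modal operators are $\Box$, $K_\alpha$, $K_\beta$ and $X$, with no $X$ in the scope of another. For $|Ags|\geq2$ and finite $n$, theoremhood in $\Lambda_n$ is \textsc{2ExpTime}-complete as well.
\end{theorem}

Recording the nested structure of moments up to bisimulation would cost one exponential for each time step. For the upper bound in (a), we show that it is enough to record, at each time, the set of types of the histories that are still possible. Elimination in the manner of Pratt \cite{pratt} then decides satisfiability.

The lower bound encodes alternating machines with exponential space. It is close in spirit to the \textsc{2ExpTime}-hardness of description logics combined with $\mathbf{S5}$ under global axioms \cite{artale}. Our language has no global axioms. Instead, $\Box K_\alpha$ ranges over all configurations, $K_\beta$ keeps each configuration coherent, and what $\alpha$ knows one instant later links a configuration to a successor. The details are in Appendix~\ref{app:complexity}.

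\section{Conclusion}

The logic of \cite{source} has finite axiomatizations over uniform branching discrete-time models, with or without a bound on choices, and it is decidable. For two or more agents, removing the bound simplifies the axioms and leaves the complexity unchanged. Our arguments use the fact that a formula refers to only finitely many instants. They do not cover `always' or `until'.

\begin{thebibliography}{99}
\bibitem{artale} Artale, A., Lutz, C., Toman, D.: A description logic of change. In: Proc.\ IJCAI (2007)
\bibitem{balbiani} Balbiani, P., Herzig, A., Troquard, N.: Alternative axiomatics and complexity of deliberative STIT theories. J.\ Philos.\ Logic \textbf{37}, 387--406 (2008)
\bibitem{belnap} Belnap, N., Perloff, M., Xu, M.: Facing the Future. Oxford University Press (2001)
\bibitem{blackburn} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
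\bibitem{boudou} Boudou, J., Lorini, E.: Concurrent game structures for temporal STIT logic. In: Proc.\ AAMAS (2018)
\bibitem{broersen} Broersen, J.: A complete STIT logic for knowledge and action, and some of its applications. In: Proc.\ DALT (2008)
\bibitem{chandra} Chandra, A., Kozen, D., Stockmeyer, L.: Alternation. J.\ ACM \textbf{28}, 114--133 (1981)
\bibitem{ciuni} Ciuni, R., Lorini, E.: Comparing semantics for temporal STIT logic. Logique et Analyse \textbf{243} (2018)
\bibitem{fagin} Fagin, R., Halpern, J., Moses, Y., Vardi, M.: Reasoning about Knowledge. MIT Press (1995)
\bibitem{gabbay} Gabbay, D., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)
\bibitem{lorini} Lorini, E.: Temporal STIT logic and its application to normative reasoning. J.\ Appl.\ Non-Class.\ Logics \textbf{23}, 372--399 (2013)
\bibitem{marx} Marx, M.: Complexity of products of modal logics. J.\ Logic Comput.\ \textbf{9}, 197--214 (1999)
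\bibitem{payette} Payette, G.: Decidability of an Xstit logic. Studia Logica \textbf{102}, 577--607 (2014)
\bibitem{pratt} Pratt, V.: Models of program logics. In: Proc.\ FOCS (1979)
\bibitem{thesis} Ram\'irez Abarca, A.I.: Logics of Responsibility. Ph.D.\ thesis, Utrecht University (2023)
\bibitem{source} Ram\'irez Abarca, A.I., Broersen, J.: Stit semantics for epistemic notions based on information disclosure in interactive settings. arXiv:1911.11086 (2019)
\bibitem{rong} Rong, S., Ding, Y.: A discrete-time temporal deontic STIT logic based on interpreted systems. arXiv:2510.22175 (2025)
\bibitem{schwarzentruber} Schwarzentruber, F.: Complexity results of STIT fragments. Studia Logica \textbf{100}, 1001--1045 (2012)
\end{thebibliography}

\appendix

\section{Soundness and Completeness of $\Sigma_n$ and $\Sigma_n^C$}\label{app:complete}

\begin{remark}
Two equivalence relations $R,S$ commute iff $R\circ S\subseteq S\circ R$, iff $R\circ S$ is symmetric. In that case $R\circ S$ is an equivalence relation, and inside each of its classes every $R$-class meets every $S$-class. We use these facts without further mention, and write $R(w)$ for the class of $w$.
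\end{remark}

\begin{proposition}[Soundness]\label{prop:sound}
$\Sigma_n$ and $\Sigma_n^C$ are sound for Kripke-exstit $n$-models, hence for $\BDT_n$. For finite $n$, $\Lambda_n$ is sound for super-additive $n$-models.
\end{proposition}

\begin{proof}
The axioms of $\Lambda$ follow directly from (K1)--(K3) and the bijectivity of $x$. The principles for $C$ are sound in any Kripke model. With one agent, $R_{Ags}=R_\alpha$ in Kripke-exstit models. If $(AgsPC_n)$ fails at $w$, then $w$ and the $n$ witnesses of its antecedent lie in $n+1$ different $R_{Ags}$-classes.

Suppose that $\delta_\Pi$ holds in an $R_\Box$-class $D$ of a Kripke-exstit $n$-model. Let $A_\alpha$ be the set of $R_\alpha$-classes in $D$. Intersection is a bijection from profiles to the $R_{Ags}$-classes in $D$, so there are at most $n$ profiles. On each $R_{Ags}$-class exactly one $p_i$ holds; send the corresponding profile to $\{i\}$. This map is onto. The slice of $a\in A_\alpha$ consists of the $j$ such that $p_j$ holds somewhere in $a$. By the last conjunct of $\delta_\Pi$, this set is a block of $\Pi_\alpha$. Every block arises, since the slices cover $\{1,\dots,k\}$. Thus $\Pi$ is $n$-realizable.\qed
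\end{proof}

\begin{proof}[of Proposition~\ref{prop:incomplete}]
Let $\Pi$ have order $n$, with a single block for every agent. A game form of size at most $n$ realizing $\Pi$ would have exactly $n\geq2$ profiles. Then some $A_\alpha$ would have at least two elements, and each $\alpha$-slice would have at most $n/2$ elements. So $\Pi$ is not $n$-realizable, and $\neg\delta_\Pi$ is valid in Kripke-exstit $n$-models.

Now let $W=\{1,\dots,n\}\times\ZZ$ and $x(i,t)=(i,t+1)$. Let $R_\Box$ and every $R_\alpha$ relate distinct worlds iff they have the same second coordinate $t\leq0$. Define $R_{Ags}$ in the same way with $t<0$, and let $\approx_\alpha$ be the identity. This is a super-additive $n$-model. If $p_i$ is true exactly at $(i,0)$, then $\delta_\Pi$ holds at $(1,0)$. Hence $\neg\delta_\Pi$ is not a theorem of $\Lambda_n$.\qed
\end{proof}

\subsection{Quasimodels}

We use a version of the quasimodel method \cite{gabbay}. A \emph{dated formula} $\psi@t$ is a pair of a formula and an integer. Below, $O$ ranges over $\Box,[\alpha],[Ags],K_\alpha,C$. A set $\Gamma$ of dated formulas is \emph{closed} if it contains
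\begin{itemize}
\item $\psi@t$ whenever it contains $\neg\psi@t$ or $O\psi@t$;
\item $\psi@t$ and $\chi@t$ whenever it contains $(\psi\wedge\chi)@t$;
\item $\psi@(t+1)$ whenever it contains $X\psi@t$, and $\psi@(t-1)$ whenever it contains $Y\psi@t$;
\item every $K_\alpha C\psi@t$ whenever it contains $C\psi@t$.
\end{itemize}
A \emph{type} is a subset $\rho$ of $\Gamma$ that obeys the following, for the dated formulas in $\Gamma$. It respects $\neg$ and $\wedge$ at each date. It contains $X\psi@t$ iff it contains $\psi@(t+1)$, and $Y\psi@t$ iff it contains $\psi@(t-1)$. If it contains $K_\alpha\psi@t$, it contains $\psi@t$. If it contains $C\psi@t$, it contains $\psi@t$ and every $K_\alpha C\psi@t$.

Let $S$ be a non-empty set of points $q$, each carrying a type $\tau(q)$. We say that $S$ \emph{verifies $O$ at $t$} if, for all $q\in S$ and $O\psi@t\in\Gamma$,
\[
O\psi@t\in\tau(q)\quad\text{iff}\quad\psi@t\in\tau(q')\text{ for all }q'\in S .
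\]
This depends only on the set $\tau[S]$ of types. The following is immediate.
\begin{description}
\item[$(*)$] Suppose that the points of $S'$ agree on all formulas $O\psi@t$, and that each has $\psi@t$ in its type whenever it has $O\psi@t$. If $\tau[S']\supseteq\tau[S]$ for some $S$ that verifies $O$ at $t$, then $S'$ verifies $O$ at $t$.
\end{description}
Whenever we use $(*)$, each type in $\tau[S']$ occurs in some set that verifies $O$ at $t$, so the second hypothesis is automatic.

A set $D$ of typed points, partitioned into cells, is \emph{$n$-admissible at $t$} if $D$ verifies $\Box$ at $t$, each cell verifies $[Ags]$ at $t$, and there is a game form on $D$ of size at most $n$ in which every $\alpha$-slice verifies $[\alpha]$ at $t$, for every $\alpha$. We call such a game form a \emph{witness}.

\begin{definition}[Quasimodel]
An \emph{$n$-quasimodel} over $\Gamma$ is a non-empty set $Q$ of typed points with equivalence relations $B^t,G^t,E^t_\alpha$, for $t\in\ZZ$, such that:
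\begin{description}
\item[(Q1)] $B^{t+1}\subseteq G^t\subseteq B^t$ and $E^{t+1}_\alpha\subseteq E^t_\alpha$.
\item[(Q2)] $B^t$ commutes with $E^t_\alpha$.
\item[(Q3)] Each $B^t$-class, with its $G^t$-classes as cells, is $n$-admissible at $t$.
\item[(Q4)] Each $E^t_\alpha$-class verifies $K_\alpha$ at $t$.
\item[(Q5)] If $D_t$ is a $B^t$-class and $D_{t+1}\subseteq D_t$ for all $t$, then $\bigcap_tD_t\neq\emptyset$.
\item[(Q6)] Each class of the transitive closure of $\bigcup_\alpha E^t_\alpha$ verifies $C$ at $t$.
\end{description}
It is \emph{$d$-finite} if $Q$ is finite, all dates in $\Gamma$ lie in $[-d,d]$, and all the relations are universal for $t<-d$ and equal to the identity for $t>d$.
\end{definition}

For a structure of this last shape, (Q5) is automatic, as are the other conditions for $|t|>d$.

The next lemma is the familiar device for making joint choices into intersections; compare \cite{schwarzentruber,lorini,source,rong}. Call partitions $\Pi_\alpha$ of a set \emph{independent} if any selection of one block from each has non-empty intersection.

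\begin{lemma}\label{lem:sum}
Let $|Ags|\geq2$. Let $D$ be partitioned into cells, and let the $\Pi_\alpha$ be independent partitions of $D$ into unions of cells. Then some game form on $D$ has the blocks of $\Pi_\alpha$ as its $\alpha$-slices, for every $\alpha$. If there are $c<\infty$ cells, its size is at most $c^{2|Ags|}$.
\end{lemma}

\begin{proof}
Take an abelian group $\mathcal G$ with at least as many elements as there are cells, of order $c$ in the finite case. For each selection $\vec b$ of blocks, fix a surjection $f_{\vec b}$ from $\mathcal G$ onto the cells included in $\bigcap_\alpha b_\alpha$. Put $A_\alpha=\Pi_\alpha\times\mathcal G$ and
$g((b_\alpha,z_\alpha)_\alpha)=f_{\vec b}(\sum_\alpha z_\alpha)$.
The slice of $(b,z)\in A_\alpha$ is included in $b$. Conversely, given a cell in $b$, the other agents can select the blocks that include it, and one of them can give the sum any required value.\qed
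\end{proof}

For a type $\rho$, let $\act_t(\rho)$ be the set of its members of the form $[Ags]\psi@t$ or $[\alpha]\psi@t$, for any $\alpha$. The \emph{$t$-cells} of a set of types are the classes of types with equal $\act_t$.

\begin{lemma}\label{lem:collapse}
Let $D$ be $n$-admissible at $t$.
\begin{enumerate}
\item[(a)] The function $\act_t\circ\tau$ is constant on each cell, and $\tau[D]$, with its $t$-cells, is $n$-admissible at $t$.
\item[(b)] Let $\Pi_\alpha$ partition $D$ by agreement on the formulas $[\alpha]\psi@t$. These partitions are independent, and the blocks of $\Pi_\alpha$ verify $[\alpha]$ at $t$.
\item[(c)] If $D$ has $c<\infty$ cells, it has a witness of size at most $\min(n,c^{2|Ags|})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be a witness. (a) Each cell verifies $[Ags]$ and lies in an $\alpha$-slice for each $\alpha$, which gives constancy. Let $g'(\vec a)$ be the $t$-cell that includes $\tau[g(\vec a)]$. Then $g'$ is onto, and the $t$-cells verify $[Ags]$ by $(*)$. If $S$ is an $\alpha$-slice of $g$, the corresponding slice of $g'$ is the union of the $t$-cells that meet $\tau[S]$. It verifies $[\alpha]$ by $(*)$.

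(b) Each $\alpha$-slice lies within a block of $\Pi_\alpha$, and the $\alpha$-slices cover $D$. So each block includes a slice, and $(*)$ applies. Given one block for each agent, choose actions whose slices lie in these blocks. The cell of the resulting profile lies in all of them.

(c) If $g$ is too large, replace it by the game form that Lemma~\ref{lem:sum} yields for the partitions in (b). With one agent, the slices are the cells, and we take one action for each cell.\qed
\end{proof}

\subsection{Canonical Quasimodels}

Let $L$ be $\Sigma_n$ or $\Sigma_n^C$, and let $W$ be the set of maximal $L$-consistent sets. Give $W$ the canonical relations for the operators other than $C$. The axioms of $\Lambda$ are equivalent to Sahlqvist formulas, so their first-order correspondents hold in $W$ \cite{blackburn}. They say that $W$ is a super-additive model; this is also checked directly in \cite[Appendix~A.1]{source}. As usual, for these operators a boxed formula belongs to $w$ iff its argument belongs to all successors of $w$. In particular, $X^t\psi\in w$ iff $\psi\in x^tw$.

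For a closed set $\Gamma$ in the language of $L$, put
\[
\tau(w)=\{\psi@t\in\Gamma:\psi\in x^tw\}.
\]
Let $B^t$, $G^t$, $E^t_\alpha$ relate $w$ and $v$ iff $x^tw$ and $x^tv$ are related by $R_\Box$, $R_{Ags}$, $\approx_\alpha$, respectively.

\begin{lemma}\label{lem:canonical}
Each $\tau(w)$ is a type, and the structure satisfies (Q1)--(Q5).
\end{lemma}

\begin{proof}
The claim about types and (Q4) follow from the axioms and the facts just recalled. Conditions (Q1) and (Q2) follow from (K1)--(K3).

For (Q3), it suffices to give each $R_\Box$-class $D$, with its $R_{Ags}$-classes as cells, a game form of size at most $n$ whose $\alpha$-slices are the $R_\alpha$-classes. If $n=\infty$, use Lemma~\ref{lem:sum}; with one agent, $R_\alpha=R_{Ags}$ and we take the cells as actions.

Let $n$ be finite. Consider finitely many distinct cells $S_i$ of $D$. For $i\neq j$, some formula $[Ags]\theta_{ij}$ belongs to every member of $S_i$ and to no member of $S_j$. Hence $\theta_i=\bigwedge_{j\neq i}[Ags]\theta_{ij}$ defines $S_i$ among these cells. If there were $n+1$ cells $S_0,\dots,S_n$, the instance of $(AgsPC_n)$ for $\theta_1,\dots,\theta_n$ would fail in $S_0$. So $D$ consists of cells $S_1,\dots,S_k$ with $k\leq n$, defined within $D$ by formulas $\theta_1,\dots,\theta_k$. The relations $R_\alpha$ induce a pattern $\Pi$ of order $k$, and the members of $D$ contain the result of substituting $\theta_i$ for $p_i$ in $\delta_\Pi$. By $(Real_n)$, $\Pi$ is $n$-realizable. A realizing game form, with $\{i\}$ read as $S_i$, is as required.

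For (Q5), choose $w_t\in D_t$ and let $\Delta_t=\{X^t\psi:\Box\psi\in x^tw_t\}$. Then $v\in D_t$ iff $\Delta_t\subseteq v$. Any finite subset of $\bigcup_t\Delta_t$ is included in $w_s$ for large $s$. So the union is consistent, and a maximal consistent extension lies in every $D_t$.\qed
\end{proof}

\subsection{Branching Discrete-Time Models}

\begin{lemma}[Unraveling]\label{lem:tree}
Let $Q$ be an $n$-quasimodel over $\Gamma$. There is a model in $\BDT_n$ such that, for each $q\in Q$, some situation satisfies every $\psi$ with $\psi@0\in\tau(q)$. If $Q$ is $d$-finite, the model can be chosen to be a single tree with at most $|Q|^{1+2|Ags|(2d+1)}$ histories.
\end{lemma}

\begin{proof}
Fix a witness $g_{t,D}$ for each $t$ and each $B^t$-class $D$. A \emph{run} is a sequence $\xi=(D_t,u_t,\vec a_t)_{t\in\ZZ}$, where $D_t$ is a $B^t$-class, $u_t\in D_t$, $\vec a_t$ is a profile of $g_{t,D_t}$, and
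\[
D_{t+1}\subseteq g_{t,D_t}(\vec a_t).
\]
The moment $\xi|t$ consists of the date $t$, the pairs $(D_s,u_s)$ for $s\leq t$, and the profiles $\vec a_s$ for $s<t$. Order the moments by $\xi|s\sqsubset\xi|t$ for $s<t$.

The predecessors of a moment form a chain, and every moment has a successor. So a maximal chain is downward closed and has no last element, and it therefore contains exactly one moment of each date. Since each condition on runs involves at most two consecutive dates, the union of such a chain is a run. Conversely, each run determines a maximal chain. We may thus identify \emph{all} histories with runs.

If the sequence $u_t$ is eventually constant as $t\to\infty$, let $\pi(\xi)$ be its eventual value. Otherwise let $\pi(\xi)$ be any point of $\bigcap_tD_t$, which exists by (Q5). In both cases $\pi(\xi)\in\bigcap_tD_t$. We claim:
\begin{description}
\item[$(\dagger)$] For each profile $\vec a$ of $g_{t,D_t}$, the map $\pi$ sends the runs through $\xi|t$ that play $\vec a$ at $t$ onto the cell $g_{t,D_t}(\vec a)$.
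\end{description}
The image lies in the cell by the definition of a run. Given $q$ in the cell, extend $\xi|t$ by playing $\vec a$. For $s>t$, take $D_s=B^s(q)$, $u_s=q$, and a profile whose cell is $G^s(q)$. By (Q1) this is a run, and its image is $q$. This proves $(\dagger)$. The same prescription, used at all dates, shows that $\pi$ maps onto $Q$.

Let $\Ch^{\xi|t}_\alpha$ group the runs through $\xi|t$ by the action of $\alpha$ at $t$. Later moments record this action, so $(\mathtt{NC})$ holds. By $(\dagger)$ every profile is played, so $(\mathtt{IA})$ holds and the joint choices correspond to the at most $n$ profiles. Define
\[
\langle\xi|t,\xi\rangle\sim_\alpha\langle\xi'|s,\xi'\rangle\quad\text{iff}\quad s=t\text{ and }\pi(\xi)\,E^t_\alpha\,\pi(\xi').
\]
Then (Q1) gives $(\mathtt{NoF})$. For uniformity, suppose that these two situations are related and that $\eta$ passes through $\xi|t$. Then $\pi(\eta)\,B^t\,\pi(\xi)\,E^t_\alpha\,\pi(\xi')$. By (Q2), there is $q$ with $\pi(\eta)\,E^t_\alpha\,q\,B^t\,\pi(\xi')$. By $(\dagger)$, $q$ is the image of a run through $\xi'|t$, as needed.

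Make $p$ true at $\langle\xi|t,\xi\rangle$ iff $p@t\in\tau(\pi(\xi))$. By induction on $\psi$, for all $\psi@t\in\Gamma$,
\[
\langle\xi|t,\xi\rangle\models\psi\quad\text{iff}\quad\psi@t\in\tau(\pi(\xi)).
\]
The Boolean and temporal steps follow from the definition of a type. By $(\dagger)$, the histories over which $\Box$, $[Ags]$ and $[\alpha]$ quantify are mapped onto a $B^t$-class, a cell and an $\alpha$-slice. Since $\pi$ is onto, those for $K_\alpha$ and $C$ are mapped onto a class as in (Q4) and (Q6). In each case the image contains $\pi(\xi)$ and verifies the operator at $t$, which gives the inductive step.

If $Q$ is $d$-finite, omit the $u_t$ from the construction. For $t>d$ the sets $D_t$ are one and the same singleton, whose element we take as $\pi(\xi)$. The argument above is unchanged. Use witnesses of size one for $|t|>d$, and those of Lemma~\ref{lem:collapse}(c) otherwise. All runs then share their moment of date $-d-1$. A run is determined by its image and its profiles at the dates in $[-d,d]$, which gives the bound.\qed
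\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}(a)]
Let $\Gamma$ consist of all dated $\LKX$-formulas. Then (Q6) is vacuous, so the canonical structure is an $n$-quasimodel. A consistent set extends to some $w\in W$, and by Lemma~\ref{lem:tree} it is satisfiable in $\BDT_n$. The rest is Proposition~\ref{prop:sound}.\qed
\end{proof}

\subsection{Finite Quasimodels}

Fix $\phi$ of length $\ell$, and let $\Gamma$ be the least closed set containing $\phi@0$. It has $O(\ell)$ members, and its dates lie in $I=[-d,d]$ for some $d\leq\ell$.

A \emph{state} is a tuple $s=(\rho,(\sigma_t)_{t\in I})$, consisting of a type and sets of types, such that:
\begin{itemize}
\item $\rho\in\sigma_d\subseteq\sigma_{d-1}\subseteq\dots\subseteq\sigma_{-d}$;
\item each $\sigma_t$, with its $t$-cells, is $n$-admissible at $t$;
\item $\act_t$ is constant on $\sigma_{t+1}$ for $-d\leq t<d$.
\end{itemize}
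We put $\tau(s)=\rho$. There are $2^{2^{O(\ell)}}$ states.

Let $\kn^t_\alpha(\rho)$ be the set of members of $\rho$ of the form $K_\alpha\psi@r$ with $r\leq t$. For states $s$ and $s'=(\rho',(\sigma'_t)_{t\in I})$, with $r,t\in I$, define
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
s\,B^t\,s' & \sigma_r=\sigma'_r\text{ for all }r\leq t,\\[2pt]
s\,G^t\,s' & s\,B^t\,s'\text{ and }\act_t(\rho)=\act_t(\rho'),\\[2pt]
s\,E^t_\alpha\,s' & \kn^t_\alpha(\rho)=\kn^t_\alpha(\rho')\text{ and }\kn^r_\alpha[\sigma_r]=\kn^r_\alpha[\sigma'_r]\text{ for all }r\leq t .
\end{array}
\]
Square brackets denote images. Let these relations be universal for $t<-d$ and the identity for $t>d$. A set $Z$ of states is \emph{coherent} if the following hold for all $s=(\rho,(\sigma_t)_{t\in I})\in Z$ and $t\in I$.
\begin{description}
\item[(Z1)] Each type in $\sigma_t$ is the type of some $s'\in Z$ with $s\,B^t\,s'$.
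\item[(Z2)] If $K_\alpha\psi@t\in\Gamma\setminus\rho$, then $\psi@t\notin\tau(s')$ for some $s'\in Z$ with $s\,E^t_\alpha\,s'$.
\item[(Z3)] If $C\psi@t\in\Gamma\setminus\rho$, then $\psi@t\notin\tau(s')$ for some $s'$ reachable from $s$ by steps of $\bigcup_\alpha E^t_\alpha$ within $Z$.
\end{description}

\begin{lemma}\label{lem:coherent}
A non-empty coherent set $Z$ is a $d$-finite $n$-quasimodel.
\end{lemma}

\begin{proof}
(Q1) follows from the definitions; the inclusion $B^{t+1}\subseteq G^t$ uses the last condition on states.

For (Q2), let $s\,B^t\,s'\,E^t_\alpha\,s''$ in $Z$, with $t\in I$. Since $\tau(s)\in\sigma_t=\sigma'_t$ and $\kn^t_\alpha[\sigma'_t]=\kn^t_\alpha[\sigma''_t]$, some type in $\sigma''_t$ has the same $\kn^t_\alpha$ as $\tau(s)$. By (Z1), it is the type of some $u\in Z$ with $u\,B^t\,s''$. For $r\leq t$, the $r$-th set of $u$ is $\sigma''_r$, and $\kn^r_\alpha[\sigma''_r]=\kn^r_\alpha[\sigma'_r]=\kn^r_\alpha[\sigma_r]$. Hence $s\,E^t_\alpha\,u\,B^t\,s''$.

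By (Z1), the types in the $B^t$-class of $s$ are exactly those in $\sigma_t$. The cells of this class are the preimages of the $t$-cells of $\sigma_t$. This gives (Q3).

The members of an $E^t_\alpha$-class agree on the formulas $K_\alpha\psi@t$, so (Q4) follows from (Z2) and the definition of a type. That definition also shows that $C\psi@t$ is passed along every $E^t_\alpha$ and implies $\psi@t$. Together with (Z3), this gives (Q6).\qed
\end{proof}

For $w$ in the canonical structure over $\Gamma$, let $\st(w)=(\tau(w),(\tau[B^t(w)])_{t\in I})$.

\begin{lemma}\label{lem:states}
$Z=\{\st(w):w\in W\}$ is a coherent set of states.
\end{lemma}

\begin{proof}
Each $\st(w)$ is a state by (Q1), (Q3) and Lemma~\ref{lem:collapse}(a). By (Q1), the map $\st$ preserves $B^t$ for $t\in I$, which gives (Z1).

By (Q1) and (Q4), $\kn^r_\alpha\circ\tau$ is constant on $E^r_\alpha$-classes, for every $r$. Suppose that $w\,E^t_\alpha\,v$ and $r\leq t$. Then $w\,E^r_\alpha\,v$. By (Q2), each point of $B^r(w)$ is $E^r_\alpha$-related to a point of $B^r(v)$, and conversely. So the two classes have the same image under $\kn^r_\alpha\circ\tau$. Thus $\st$ preserves $E^t_\alpha$ for $t\in I$, and (Z2) follows from (Q4).

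Condition (Z3) arises only for $L=\Sigma_n^C$. For a type $\rho$, let $\hat\rho$ be the conjunction of the formulas $X^r\psi$ for $\psi@r\in\rho$ and $\neg X^r\psi$ for $\psi@r\in\Gamma\setminus\rho$. Then
\[
\hat\rho\in v\ \text{ iff }\ \tau(v)=\rho,\qquad X^r\Diamond X^{-r}\hat\rho\in v\ \text{ iff }\ \rho\in\tau[B^r(v)].
\]
Taking Boolean combinations, we obtain for each set $U$ of states a formula $\chi_U$ with $\chi_U\in v$ iff $\st(v)\in U$.

Let $C\psi@t\in\Gamma$, and let $U$ be the set of states reachable from $\st(w)$ as in (Z3). Suppose that all of them have $\psi@t$ in their type, and put $\chi=X^{-t}\chi_U$. A maximal consistent set containing $\chi$ has the form $x^tv$ with $\st(v)\in U$, so it contains $\psi$. Its $\approx_\alpha$-successors have the form $x^tv'$ with $v\,E^t_\alpha\,v'$. They contain $\chi$, because $\st(v')\in U$. Hence $\chi\to\psi\wedge\bigwedge_\alpha K_\alpha\chi$ belongs to every maximal consistent set and is a theorem. The rule for $C$ yields $\chi\to C\psi$. Since $\chi\in x^tw$, we get $C\psi@t\in\tau(w)$. This is the contrapositive of (Z3).\qed
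\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}(b)]
If $\phi$ is consistent, then $\phi@0\in\tau(w)$ for some $w\in W$. Lemmas~\ref{lem:states} and~\ref{lem:coherent} give a $d$-finite $n$-quasimodel with $2^{2^{O(\ell)}}$ points, one of which has $\phi@0$ in its type. Now apply Lemma~\ref{lem:tree}.\qed
\end{proof}

\section{Complexity of Satisfiability}\label{app:complexity}

This appendix proves Theorem~\ref{thm:complexity}.

\subsection{Upper Bounds}

\begin{proposition}
Satisfiability of $\LKXC$-formulas in $\BDT_n$ is in \textsc{2ExpTime}. So is $\Lambda_n$-consistency, for $|Ags|\geq2$ and finite $n$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:sound} and Lemmas~\ref{lem:tree}--\ref{lem:states}, $\phi$ is satisfiable iff some coherent set has a state whose type contains $\phi@0$. We can list all states in doubly exponential time. Indeed, by Lemma~\ref{lem:collapse}(c), admissibility can be tested by trying the $2^{2^{O(\ell)}}$ game forms of size $2^{O(\ell)}$. Now repeatedly delete a state that violates (Z1), (Z2) or (Z3) relative to the current set. These conditions are monotone in $Z$, so no member of a coherent set is ever deleted. The procedure therefore ends with the greatest coherent set, in time $2^{2^{O(\ell)}}$.

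For $\Lambda_n$, run the procedure with $\infty$-admissibility, keeping only the states in which each $\sigma_t$ has at most $n$ $t$-cells. By the proof of Lemma~\ref{lem:canonical}, the canonical structure of $\Lambda_n$ is an $\infty$-quasimodel with at most $n$ cells in each $B^t$-class. By the proof of Lemma~\ref{lem:states}, its states form a coherent set, and by Lemma~\ref{lem:collapse}(a) they are among those kept.

Conversely, let $Z$ be a non-empty coherent set of such states. On $Z\times\ZZ$ put $x(s,t)=(s,t+1)$. On the copy $Z\times\{t\}$, take $B^t$, $G^t$, $E^t_\alpha$ for $R_\Box$, $R_{Ags}$, $\approx_\alpha$, and the partitions of Lemma~\ref{lem:collapse}(b) for $R_\alpha$. Read the valuation off the types. This is a super-additive $n$-model. Each class verifies its operator, so by induction $(s,t)\models\psi$ iff $\psi@t\in\tau(s)$, for $\psi@t\in\Gamma$. Soundness of $\Lambda_n$ completes the proof.\qed
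\end{proof}

\begin{proposition}
If $Ags=\{\alpha\}$, satisfiability in $\BDT_n$ is in \textsc{NExpTime}.
\end{proposition}

\begin{proof}
Replace $C$ by $K_\alpha$, to which it is equivalent. Since slices are now cells, $n$-admissibility says that the set verifies $\Box$ and has at most $n$ cells, each verifying $[Ags]$ and $[\alpha]$. So the conditions on a $d$-finite quasimodel can be checked in time polynomial in its size. By Lemma~\ref{lem:tree}, it suffices to show that a satisfiable $\phi$ has one of exponential size.

Start with a $d$-finite $n$-quasimodel $Q$ and a point $q_0$ with $\phi@0\in\tau(q_0)$. The relations $J^t=B^t\circ E^t_\alpha$ are equivalence relations, $J^{t+1}\subseteq J^t$, and $J^{d+1}$ is the identity. Put $\opt_t(q)=\{\act_t(\tau(q')):q'\,B^t\,q\}$ if $n$ is finite, and $\opt_t(q)=\emptyset$ otherwise. In the first case this set has at most $n$ members. The \emph{color} of $q$ is $(\tau(q),(\opt_t(q))_{t\in I})$. There are $2^{O(\ell^2)}$ colors.

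Select the class $J^{-d}(q_0)$. For each selected $J^t$-class with $t\leq d$, and each color in it, select one $J^{t+1}$-class inside it in which that color occurs. Let $Q'$ be the union of the selected $J^{d+1}$-classes. Then $|Q'|\leq2^{O(\ell^3)}$, the color of $q_0$ occurs in $Q'$, and:
\begin{description}
\item[$(\ddagger)$] For $q\in Q'$ and $t\in I$, each color in $J^t(q)$ occurs in $J^t(q)\cap Q'$.
\end{description}

Let $b^t(q)$ record the members $\Box\psi@r$ of $\tau(q)$ and the sets $\opt_r(q)$ for $r\leq t$, together with the sets $\act_r(\tau(q))$ for $r<t$, where $r\in I$. It depends only on the color of $q$, and it is constant on $B^t$-classes. For $t\in I$, define three new relations on $Q'$. Two points are $B'^t$-related if they are $J^t$-related and agree on $b^t$. They are $G'^t$-related if, in addition, they agree on $\act_t$. They are $E'^t_\alpha$-related if they are $J^t$-related and agree on $\kn^t_\alpha$. Outside $I$, use the universal and identity relations as before.

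Condition (Q1) is immediate. If $q,q'\in Q'$ are $J^t$-related, there is $e\in Q$ with $q\,B^t\,e\,E^t_\alpha\,q'$. By $(\ddagger)$, some $e'\in J^t(q)\cap Q'$ has the color of $e$, and then $q\,B'^t\,e'\,E'^t_\alpha\,q'$. So $B'^t\circ E'^t_\alpha$ is the restriction of $J^t$ to $Q'$, and (Q2) holds. Again by $(\ddagger)$, each of the three new classes of $q$ realizes all types of the corresponding old class. By $(*)$, it verifies the required operators. Finally, if $n$ is finite, each point $q'$ of $B'^t(q)$ has $\act_t(\tau(q'))\in\opt_t(q')=\opt_t(q)$. So this class has at most $n$ cells. Thus $Q'$ is a $d$-finite $n$-quasimodel.\qed
\end{proof}

\subsection{Lower Bounds}

A \emph{two-step structure} is a non-empty set $Q$ with equivalence relations $B^1\subseteq B^0$ and $E^1_\alpha\subseteq E^0_\alpha$, such that $B^t$ commutes with every $E^t_\alpha$. Let the relations be universal for $t<0$ and the identity for $t>1$. Then $Q\times\ZZ$ carries a Kripke-exstit $1$-model under any valuation: put $x(q,t)=(q,t+1)$, and on $Q\times\{t\}$ use $B^t$ for $R_\Box=R_\alpha=R_{Ags}$ and $E^t_\alpha$ for $\approx_\alpha$. By Theorem~\ref{thm:complete}, a formula satisfied there is satisfiable in $\BDT_1$, and so in every $\BDT_n$.

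It follows that a formula in $\Box$ and $K_\alpha$ alone is satisfiable in $\BDT_n$ iff it is satisfiable on two commuting equivalence relations. The logic of these frames is $\mathbf{S5}\times\mathbf{S5}$ \cite{gabbay}, whose satisfiability problem is \textsc{NExpTime}-hard \cite{marx}. This completes Theorem~\ref{thm:complexity}(b).

For (a), fix an alternating Turing machine that works in exponential space, halts on every computation path, and accepts a \textsc{2ExpTime}-hard language \cite{chandra}. We assume that each non-halting configuration is existential or universal and has two successors, given by two transition functions. Both successors of a halting configuration are that configuration itself.

On a given input, configurations are words $c:\ZZ/N\ZZ\to\Delta$. Here $N=2^\kappa$, with $\kappa$ polynomial in the input length and large enough that the head never wraps around. The letter at the head position includes the state. We pad the fixed alphabet $\Delta$ so that its size is a power of two. There are functions $f_1,f_2:\Delta^3\to\Delta$ such that the $k$-th successor of $c$ is
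\[
F_k(c)(p)=f_k\big(c(p-1),c(p),c(p+1)\big).
\]
Let $c_0$ be the initial configuration. A set of configurations reachable from $c_0$ is \emph{accepting} if it contains $c_0$, no rejecting configuration, a successor of each existential member, and both successors of each universal member. Since all computation paths halt, the input is accepted iff an accepting set exists.

We use tuples of variables $\mathbf i,\mathbf r$ to encode elements of $\ZZ/N\ZZ$, and tuples $\mathbf v,\mathbf s,\mathbf w_{-1},\mathbf w_0,\mathbf w_1$ to encode letters. Informally, $\mathbf w=(\mathbf w_{-1},\mathbf w_0,\mathbf w_1)$ is the window around position $\mathbf i$, $\mathbf v$ is the letter at position $\mathbf r$, and $\mathbf s$ is a letter sent to a successor. The equations below abbreviate Boolean formulas of polynomial size. The Boolean formula $\mathrm{Init}$ says $\mathbf w_0=c_0(\mathbf i)$. It has polynomial size, because $c_0$ is blank outside the input. The formulas $\mathrm{Rej}$, $\mathrm{Ex}$, $\mathrm{Un}$ say that $\mathbf w_0$ includes a rejecting, existential, or universal state.

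For a list $\Theta$ of formulas, let $\Fix_O(\Theta)=\bigwedge_{\theta\in\Theta}(O\theta\vee O\neg\theta)$. Applied to a tuple, $X$ acts on each variable. For two distinct agents $\alpha,\beta$, define
\begin{align*}
\mathrm{Match}:={}&\textstyle\bigwedge_{j\in\{-1,0,1\}}(\mathbf r=\mathbf i+j\to\mathbf v=\mathbf w_j),\\
\mathrm{Grid}:={}&\Box K_\beta\Big(\Fix_\Box(X\mathbf r,X\mathbf v)\wedge\Fix_{K_\beta}(X\mathbf i,X\mathbf w)\\
&\qquad\quad\wedge X\big(\mathrm{Match}\wedge\hat K_\beta(\mathbf r=\mathbf i+1)\wedge\Diamond(\mathbf i=\mathbf r)\big)\Big),\\
\mathrm{Step}_k:={}&\Diamond X\Big(\Box\big(\mathbf s=f_k(\mathbf w)\wedge\Fix_{K_\alpha}(\mathbf i,\mathbf s)\big)\wedge\hat K_\alpha\Box(\mathbf w_0=\mathbf s)\Big),\\
\Phi:={}&\Box X\mathrm{Init}\wedge\Box K_\alpha\Big(\mathrm{Grid}\wedge\neg X\mathrm{Rej}\wedge(X\mathrm{Ex}\to\mathrm{Step}_1\vee\mathrm{Step}_2)\\
&\qquad\qquad\qquad\qquad\wedge(X\mathrm{Un}\to\mathrm{Step}_1\wedge\mathrm{Step}_2)\Big).
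\end{align*}
The formula $\Phi$ is computable in polynomial time and has the shape stated in Theorem~\ref{thm:complexity}.

\begin{lemma}\label{lem:decode}
If $\Phi$ is satisfiable in a super-additive model, the input is accepted.
\end{lemma}

\begin{proof}
For $t=0,1$, let $B^t$ relate $z,z'$ iff $x^tz\,R_\Box\,x^tz'$. Define $E^t_\alpha,E^t_\beta$ likewise from $\approx_\alpha,\approx_\beta$. By (K1)--(K3), the relations with index $1$ are included in those with index $0$, and $B^t$ commutes with $E^t_\alpha$ and $E^t_\beta$. Write $\mathbf i(z)$ for the value of $\mathbf i$ at $xz$, and similarly for the other tuples.

Suppose that $\mathrm{Grid}$ holds at $z$, and let $U$ be the class of $z$ under $B^0\circ E^0_\beta$. Within $U$, the values $\mathbf r,\mathbf v$ are constant on $B^0$-classes, and $\mathbf i,\mathbf w$ are constant on $E^0_\beta$-classes. We prove two claims.

\emph{Claim 1. Each $B^1$-class in $U$ contains all values of $\mathbf i$, and $U$ contains all values of $\mathbf r$.}
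Let $V\subseteq U$ be a class of $B^1\circ E^1_\beta$. From a point of $V$ with $\mathbf i=p$, an $E^1_\beta$-step leads to a point with $\mathbf r=p+1$. A $B^1$-step then leads to a point with $\mathbf i=p+1$. So all values of $\mathbf i$ and $\mathbf r$ occur in $V$. Each $B^1$-class in $V$ meets each $E^1_\beta$-class in $V$, and hence contains all values of $\mathbf i$.

\emph{Claim 2. There is a unique word $c_z$ such that $\mathbf w_j(u)=c_z(\mathbf i(u)+j)$ for all $u\in U$ and $j\in\{-1,0,1\}$.}
For each $p$, choose $z_p\in U$ with $\mathbf r(z_p)=p$, and put $c_z(p)=\mathbf v(z_p)$. For $u\in U$ and $p=\mathbf i(u)+j$, the classes $E^0_\beta(u)$ and $B^0(z_p)$ meet. At a common point, $\mathrm{Match}$ gives $\mathbf w_j(u)=c_z(p)$. Uniqueness follows from Claim~1. In particular, $c_z$ depends only on $U$.

Now let $\Phi$ hold at $z^*$, and let $\Omega$ be the class of $z^*$ under $B^0\circ E^0_\alpha$. Then $c_z$ is defined for every $z\in\Omega$, and $c_{z^*}=c_0$ by $\Box X\mathrm{Init}$ and Claim~1.

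Suppose that $\mathrm{Step}_k$ holds at $z\in\Omega$. Let $y\in B^0(z)$ witness its $\Diamond$, and let $y'\in E^1_\alpha(y)$ be such that $xy'$ witnesses its $\hat K_\alpha$. Then $y'\in\Omega$. Given $p$, choose $u\in B^1(y)$ with $\mathbf i(u)=p$. We have $\mathbf s(u)=f_k(\mathbf w(u))=F_k(c_z)(p)$. By commutation, there is $u'$ with $u\,E^1_\alpha\,u'\,B^1\,y'$. Then $\mathbf i(u')=p$ and
\[
c_{y'}(p)=\mathbf w_0(u')=\mathbf s(u')=\mathbf s(u)=F_k(c_z)(p).
\]
Hence $c_{y'}=F_k(c_z)$.

Consider the reachable configurations of the form $c_z$ with $z\in\Omega$. For each of them, Claim~1 lets us choose $z$ so that $\mathbf i(z)$ is the head position. The conjuncts of $\Phi$ involving $\mathrm{Rej}$, $\mathrm{Ex}$ and $\mathrm{Un}$, together with the previous paragraph, show that these configurations form an accepting set.\qed
\end{proof}

\begin{lemma}\label{lem:encode}
If the input is accepted, $\Phi$ is satisfiable in $\BDT_1$.
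\end{lemma}

\begin{proof}
Let $\mathcal S$ be an accepting set. An \emph{edge} is a pair $e=(c,k)$ with $c,F_k(c)\in\mathcal S$. Every member of $\mathcal S$ is the first component of an edge. Let $Q$ consist of the tuples $(e,\varepsilon,r,i)$, where $e=(c,k)$ is an edge, $\varepsilon\in\{0,1\}$, and $r,i\in\ZZ/N\ZZ$. The \emph{configuration} $c'$ of this tuple is $c$ if $\varepsilon=0$, and $F_k(c)$ if $\varepsilon=1$. At every date, give the tuple the values
\[
\mathbf i=i,\quad\mathbf r=r,\quad\mathbf v=c'(r),\quad\mathbf w_j=c'(i+j),\quad\mathbf s=F_k(c)(i).
\]
Two tuples are related iff they agree on the data in the following table.
\[
\begin{array}{c|c|c|c}
 & B^t & E^t_\beta & E^t_\alpha\\\hline
\ t=0\ &\ \text{configuration},\ r\ &\ \text{configuration},\ i\ &\ \text{(no condition)}\ \\
t=1 & e,\ \varepsilon,\ r & e,\ \varepsilon,\ i & e,\ i
\end{array}
\]
Any other agents receive the identity relation. The relations in the second row refine those in the first. The compositions $B^0\circ E^0_\beta$, $B^1\circ E^1_\beta$ and $B^1\circ E^1_\alpha$ are agreement on the configuration, on $(e,\varepsilon)$, and on $e$, respectively. These are symmetric, and $E^0_\alpha$ is universal. So we have a two-step structure.

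Evaluate formulas at date $0$. The $\Fix$ and $\mathrm{Match}$ conjuncts of $\mathrm{Grid}$ hold by construction, and its two diamonds are witnessed by changing $r$ and $i$, respectively. So $\mathrm{Grid}$ holds at every tuple. If a tuple has configuration $c$ and third component $r$, and $e=(c,k)$ is an edge, then $\mathrm{Step}_k$ holds there. The witnesses are $(e,0,r,0)$ for $\Diamond$ and $(e,1,r,0)$ for $\hat K_\alpha$. Since $\mathcal S$ is accepting, $\Phi$ holds at any tuple with configuration $c_0$.\qed
\end{proof}

Satisfiability in $\BDT_1$ implies both satisfiability in $\BDT_n$ and, for finite $n$, $\Lambda_n$-consistency. Each of these implies satisfiability in a super-additive model. By Lemmas~\ref{lem:decode} and~\ref{lem:encode}, each therefore holds of $\Phi$ iff the input is accepted. Since \textsc{2ExpTime} is closed under complement, this completes the proof of Theorem~\ref{thm:complexity}.

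\end{document}
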